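# Is It Safe to Underestimate a Learner? The Price of an Unknown Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who is unsure how fast a learner learns will naturally plan for the slowest plausible rate. We ask whether this is safe for the probabilistic version-space learner of Devidze et al. [2020], when success is measured by the learner's actual error. A faster learner turns out to be never harder to teach. Nevertheless, two arbitrarily close rates can each be teachable while every set of examples leaves one of them with error almost 1/2. Repeating examples removes this obstruction, and we determine its cost. Suppose that $k$ examples achieve error $\epsilon$ at rate $\eta$ with hypothesis class $\mathcal H$. Then one lesson of length

$$O\big(k\log(2+\delta\Gamma)\big),\qquad \Gamma=\min\left\{\frac{\ln|\mathcal H|}{1+\epsilon k},\ \sqrt{\frac{k}{1+\epsilon k}}\right\},$$

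achieves error $8\epsilon$ at every rate in $[\eta,\eta+\delta]$. The bound does not depend on the learner's prior, and we prove a matching lower bound.

## 1 Introduction

In machine teaching, a few labeled examples are chosen to steer a known learning rule towards a target [Goldman and Kearns, 1995]. Devidze et al. [2020] examined what happens when the teacher's model of the learner is inaccurate, and found the learning rate to be the fragile parameter. In their counterexamples, overestimating the rate causes a large error, whereas underestimating it only wastes examples. This suggests a simple remedy: design the lesson for the slowest learner.

The remedy is valid for the surrogate objective used in that work, which requires the target hypothesis alone to outweigh its competitors. A short lesson, however, may succeed differently. It can rely on many nearly correct hypotheses, each contradicted by some of the examples shown. A faster learner penalizes those hypotheses too strongly and may fall back on much worse ones.

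### 1.1 Our approach and contributions

We study the following question: *If $k$ examples teach a slow learner, how long must a single lesson be in order to teach the faster learners as well?* Our results are as follows.

- When the rate is known, faster is never harder. Every lesson for a slow learner contains a sub-lesson that serves a given faster learner at least as well (Section 3.1).
- When the rate is uncertain and examples cannot be repeated, every teaching set can fail, whatever its size (Section 3.2).
- With repetition, the worst-case overhead is $\Theta(\log(2+\delta\Gamma))$. In particular, a mere lower bound on the rate suffices, at an overhead of $O(\log\log|\mathcal H|)$ (Section 4).

### 1.2 Related work on uncertain learning rates

The closest result is Theorem 2 of Devidze et al. [2020]. It shows that one particular teacher can fail, namely the one who inserts an estimated rate into the surrogate problem. Our lower bounds apply to all offline teachers. The surrogate originates with Singla et al. [2014], whose greedy teacher is competitive with the true optimum for error $\epsilon Q_0(h^*)/2$, where $Q_0(h^*)$ is the prior of the target. Our comparison is with the true optimum for error $\epsilon$, however small $Q_0(h^*)$ is.

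Zhu et al. [2017] study a common teaching set for several learners, and Yeo et al. [2019] teach a classroom of gradient learners with different rates while observing their states. Liu et al. [2018] estimate a gradient learner's rate by querying it. Telle et al. [2026] study learners whose consistency checks fail with probabilities known to the teacher. Our teacher neither knows the rate nor receives feedback.

Our proofs borrow three ideas. Lemma 1 is a form of the coupling of Edwards and Sokal [1988]. Lemma 3 is in the spirit of pinning lemmas [Montanari, 2008; Raghavendra and Tan, 2012]. The lower bound shrinks a hypothesis class by sampling, as Lipton and Young [1994] do for mixed strategies.

## 2 Problem Formulation

### 2.1 Teaching task and learner model

We use the model of Devidze et al. [2020]. Let $\mathcal Z$ be a finite set of labeled examples and $\mathcal H$ a finite class of binary classifiers. Write $\mathrm{err}(h)$ for the fraction of $\mathcal Z$ that $h$ misclassifies. The target $h^*\in\mathcal H$ has error zero. The learner's prior $Q_0$ is positive on $\mathcal H$.

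A *lesson* $S$ is a finite multiset of examples from $\mathcal Z$, and a *teaching set* is a lesson without repetitions. The length $|S|$ and the number $m_h(S)$ of mistakes of $h$ on $S$ are counted with multiplicity. A learner with rate $\eta\in(0,1]$ forms the scores

$$Q_\eta(h\mid S)=Q_0(h)(1-\eta)^{m_h(S)},\qquad 0^0=1,$$

and draws a hypothesis from the normalized scores $P_\eta(\cdot\mid S)$. Its error is

$$\mathrm{Err}_\eta(S)=\sum_h P_\eta(h\mid S)\,\mathrm{err}(h).$$

### 2.2 Teaching with a known rate

The teacher seeks a short lesson with $\mathrm{Err}_\eta(S)\le\epsilon$. The surrogate replaces this goal by the sufficient condition

$$\sum_h Q_\eta(h\mid S)\,\mathrm{err}(h)\le\epsilon\,Q_0(h^*). \tag{1}$$

Condition (1) is preserved when $\eta$ increases, but it can be arbitrarily more expensive than the goal itself. For instance, let $\mathcal H=\{h^*,g\}$ with $\mathrm{err}(g)=\epsilon/2$, and let $\eta<1$. The empty lesson succeeds, while the length required by (1) tends to infinity as $Q_0(h^*)\to0$. We therefore work directly with $\mathrm{Err}$.

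### 2.3 Teaching with an uncertain rate

Now suppose the teacher knows only that the rate lies in $[\eta,\eta+\delta]$, where $0<\eta<1$ and $0<\delta\le1-\eta$.

**Definition 1 (safe lesson).** A lesson $S$ is *$(\epsilon,\delta)$-safe* if $\mathrm{Err}_\zeta(S)\le\epsilon$ for all $\zeta\in[\eta,\eta+\delta]$.

As in measure $M.1$ of Devidze et al., we allow a constant-factor loss in the error. Throughout, $q=1-\eta$, and the constants in $O(\cdot)$ depend only on $\eta$. All proofs are in the appendices.

## 3 Teaching without Repetition

### 3.1 One faster learner

**Theorem 1.** *Let $\eta\le\eta'\le1$. Every lesson $T$ contains a sub-lesson $S$ with $\mathrm{Err}_{\eta'}(S)\le\mathrm{Err}_\eta(T)$.*

The proof constructs a random sub-lesson after which the fast learner's hypothesis has exactly the slow learner's distribution. Thus the slowest rate in the interval is the hardest one for an informed teacher, and it provides the natural benchmark.

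### 3.2 Two learners at once

The sub-lesson in Theorem 1 depends on $\eta'$. This dependence cannot be removed.

**Theorem 2.** *Fix $0<\eta<\eta'<1$ and $\epsilon,\gamma\in(0,1/2)$. There is a problem setting in which:*

1. *for every rate in $[\eta,1]$, some teaching set achieves error at most $\epsilon$;*
2. *every teaching set $S$ has $\max\{\mathrm{Err}_\eta(S),\mathrm{Err}_{\eta'}(S)\}>1/2-\gamma$.*

In this setting, every set that teaches the slower learner fails on the faster one. Underestimating the rate can therefore ruin the learner's accuracy.

## 4 Teaching with Repetition

For $D\ge0$, define

$$\Gamma(k,\epsilon,D)=\min\left\{\frac{D}{1+\epsilon k},\ \sqrt{\frac{k}{1+\epsilon k}}\right\}.$$

### 4.1 Constructing a safe lesson

Repeating an entire lesson merely increases the effective rate, which is what caused the failure above. We instead delete some examples and repeat the others. Neither a deleted example nor an often repeated one has an effect that depends much on the rate. Random deletion then reproduces the behavior of the slow learner.

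**Theorem 3.** *Suppose some lesson of length $k\ge1$ has error at most $\epsilon>0$ at rate $\eta$. Then there is an $(8\epsilon,\delta)$-safe lesson of length*

$$O\big(k\log(2+\delta\,\Gamma(k,\epsilon,\ln|\mathcal H|))\big).$$

*If $\mathcal H$ has VC dimension $d$, then $\ln|\mathcal H|$ may be replaced by $d\ln(2k+1)$.*

The construction also tolerates an unknown likelihood function and a noisy prior.

**Corollary 1.** *Under the same assumption, there is a lesson of length*

$$O\big(k\log(2+\min\{k,\ 1/\epsilon,\ \ln|\mathcal H|\})\big)$$

*that achieves error at most $8\kappa\epsilon$ for every $\kappa\ge1$ and every learner of the following kind:*

1. *its initial scores lie between $Q_0$ and $\kappa Q_0$, up to a common scaling;*
2. *a correct prediction leaves the score unchanged, and a mistake multiplies it by a factor in $[0,1-\eta]$ that may depend on the hypothesis, the example and the time.*

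For $\eta=1/2$, this one lesson serves the logistic learners of Singla et al. [2014] for all values of their scaling parameter.

### 4.2 A matching lower bound

**Theorem 4.** *For every $\eta\in(0,1)$ and $C\ge1$, there is a constant $K$ with the following property. Let $k\ge1$, $\epsilon>0$, $D\ge\ln k$ and $\Gamma=\Gamma(k,\epsilon,D)$, and suppose $\delta\Gamma\ge K$. Then there is a problem setting with $\ln|\mathcal H|\le16D$ in which:*

1. *a teaching set of size $k$ has error at most $\epsilon$ at rate $\eta$;*
2. *every lesson with error at most $C\epsilon$ at both rates $\eta$ and $\eta+\delta/2$ has length greater than*
$$\frac{\eta}{8\ln(1/q)}\;k\ln(\delta\Gamma).$$

When $\delta\Gamma<K$, the overhead in Theorem 3 is constant. The two theorems therefore determine the worst-case overhead jointly in $k$, $\epsilon$, $\delta$ and the class size, provided that classes of size polynomial in $k$ are allowed. A constant overhead requires knowing the rate to within about $1/\Gamma$. Each further doubling of the uncertainty costs another $\Theta(k)$ examples.

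Randomization does not improve the order of this bound. By Markov's inequality, a random lesson has an outcome whose length and two errors are each at most four times their expectations.

## 5 Conclusions

Faster learners are individually no harder to teach, but a lesson designed for a slow learner need not serve them. Without repetition, a common lesson may not exist. With selective repetition, it always exists, and its overhead is at most doubly logarithmic in the size of the class.

Our results concern the length of lessons, and we have not addressed the cost of computing them. We also leave open whether the overhead $O(\log d+\log\log k)$, which Theorem 3 gives for linear classifiers in $\mathbb R^d$, can be made independent of $k$ for that class.

## A Proof of Theorem 1

For a lesson $T=(z_1,\dots,z_n)$, let $a_{hi}\in\{0,1\}$ indicate that $h$ errs on $z_i$. We identify sub-lessons with sets of indices.

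**Lemma 1 (coupling).** *Let $\theta\in[0,q]$, $p=\eta/(1-\theta)$ and $\rho=p\theta/q$. Draw $h\sim P_\eta(\cdot\mid T)$. Then keep each index $i$ independently, with probability $p$ if $a_{hi}=0$ and with probability $\rho$ if $a_{hi}=1$. Conditionally on the kept set $S$, the law of $h$ is $P_{1-\theta}(\cdot\mid S)$.*

*Proof.* We have $\rho\le p\le1$. Since $1-p+p\theta=q$, we also have $1-\rho=(1-p)/q$. The probability of $(h,S)$ is therefore proportional to

$$Q_0(h)q^{m_h(T)}\cdot p^{|S|}(1-p)^{n-|S|}\,\theta^{m_h(S)}q^{-m_h(T)}.$$

For fixed $S$, this is proportional to $Q_0(h)\theta^{m_h(S)}$. ∎

Take $\theta=1-\eta'$. Then $\mathbb E\,\mathrm{Err}_{\eta'}(S)=\mathbb E\,\mathrm{err}(h)=\mathrm{Err}_\eta(T)$, so some outcome $S$ satisfies the theorem. ∎

## B Proof of Theorem 2

Let $\mathcal Z$ be the disjoint union of sets $T$ and $T'$ of size $n$, and let $\mathcal H$ contain all labelings. Put $a=\epsilon/2$, $g=1-a\eta$ and $g'=1-a\eta'$. Note that $q<g<1$ and $g'<g$. The prior is proportional to the sum of three components:

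- weight $1$, distributed so that each example is misclassified independently with probability $a$;
- weight $a(g/q)^n$ on the hypothesis that errs exactly on $T$;
- weight $ag^n$ on the hypothesis that errs exactly on $T'$.

The last two hypotheses have error $1/2$. Suppose a teaching set has $t$ examples from $T$ and $t'$ from $T'$. At rate $\eta$, the components have total scores

$$g^{t+t'},\qquad a(g/q)^nq^{t},\qquad ag^nq^{t'}.$$

**Proof of the first part.** For the set $T$, these scores are in the ratio $1:a:a$. The first component remains a product distribution whose mistake probabilities are at most $a$. Hence $\mathrm{Err}_\eta(T)\le a+a/2+a/2=\epsilon$. Theorem 1 covers the higher rates.

**Proof of the second part.** Suppose that both errors are at most $1/2-\gamma$. At each rate, the first component must then hold at least a $2\gamma$ fraction of the total score. Comparing it with the second component at rate $\eta$ gives

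$$a(g/q)^{n-t}g^{-t'}\le 1/(2\gamma).$$

Thus $n-t$ and $t'$ are at most a constant $K_0$ independent of $n$. At rate $\eta'$, the ratio of the third component to the first is

$$\frac{ag^n(1-\eta')^{t'}}{(g')^{t+t'}}\ \ge\ a\,(g/g')^n\big(g'(1-\eta')\big)^{K_0}.$$

This exceeds $1/(2\gamma)$ for large $n$, a contradiction. ∎

## C Proof of Theorem 3

We may assume $\epsilon<1/8$. For a loss $\ell:\mathcal H\to[0,\infty)$, write $\ell_\zeta(S)=\sum_hP_\zeta(h\mid S)\ell(h)$. We use the following averaging fact.

(∗) If $X,Y\ge0$ are random variables on a finite space and $\mathbb EY>0$, then some outcome has $Y>0$ and $X/Y\le\mathbb EX/\mathbb EY$.

The first lemma creates a safety margin.

**Lemma 2 (padding).** *Let $|T_0|=k$, $\mathrm{Err}_\eta(T_0)\le\epsilon$ and $\ell(h)=\max\{\mathrm{err}(h)-2\epsilon,0\}$. Some lesson $T$ of length $2k$ has $\ell_\eta(T)\le\epsilon e^{-\eta\epsilon k}$.*

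*Proof.* Add $k$ independent uniform examples to $T_0$. In expectation, this multiplies the score of $h$ by $(1-\eta\,\mathrm{err}(h))^k$. With $W=\sum_hQ_\eta(h\mid T_0)$, we obtain

$$\mathbb E\sum_hQ_\eta(h\mid T)\ell(h)\le W\epsilon(1-2\eta\epsilon)^k,\qquad \mathbb E\sum_hQ_\eta(h\mid T)\ge W(1-\eta\epsilon)^k.$$

The second bound uses Jensen's inequality. Now apply (∗) and $1-2x\le(1-x)^2$. ∎

In Lemmas 3–5, $T$ is any lesson of length $n\ge1$, $\ell$ is any nonnegative loss, and $s>0$. Let $D$ be the natural logarithm of the number of distinct mistake patterns $(a_{hi})_{i\le n}$. Note that $D\le\min\{n,\ln|\mathcal H|\}$. Let $r_0$ be the least integer with $q^{r_0-1}\le1/4$.

**Lemma 3 (localization).** *Let $\theta=q^{r_0}$. There is a sub-lesson $S\subseteq T$ such that $\mu=P_{1-\theta}(\cdot\mid S)$ and $v_i=\mu\{h:a_{hi}=1\}$ satisfy*

$$\mathbb E_\mu\ell\le2\ell_\eta(T),\qquad \sum_{i\in S}v_i(1-v_i)\le5D.$$

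*Proof.* Draw $(h,S)$ as in Lemma 1, noting that $\rho\le p/4$. Given $S$, draw an independent copy $h'$ of $h$. Let $\Delta$ count the indices in $S$ on which $h$ and $h'$ disagree.

Let $\nu$ be the law of the pattern of $h$, and let $\pi(S\mid a)$ be the law of $S$ given the pattern $a$. The probability of $S$ together with patterns $a,a'$ is

$$\frac{\nu(a)\pi(S\mid a)\,\nu(a')\pi(S\mid a')}{\Pr(S)}\le\sqrt{\nu(a)\nu(a')}\,\sqrt{\pi(S\mid a)\pi(S\mid a')},$$

because $\Pr(S)$ is at least each of $\nu(a)\pi(S\mid a)$ and $\nu(a')\pi(S\mid a')$.

Multiply by $(5/4)^\Delta$ and sum over $S$. The sum factorizes over indices. An index with $a_i=a_i'$ contributes $1$. Any other index contributes

$$\tfrac54\sqrt{p\rho}+\sqrt{(1-p)(1-\rho)}\le\frac{p+\rho}2+\Big(1-\frac{p+\rho}2\Big)=1,$$

where we used $\rho\le p/4$ for the first term. Consequently,

$$\mathbb E(5/4)^\Delta\le\Big(\sum_a\sqrt{\nu(a)}\Big)^2\le e^D.$$

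Jensen's inequality gives $\mathbb E\Delta\le D/\ln(5/4)\le5D$.

Since $\mathbb E[\Delta\mid S]=2\sum_{i\in S}v_i(1-v_i)$, the two quantities in the lemma have expectations $\ell_\eta(T)$ and at most $5D/2$. Each exceeds twice its expectation with probability less than $1/2$. Hence some $S$ satisfies both bounds. ∎

**Lemma 4.** *There is a lesson $L$ of length $O(n\log(2+\delta D/s))$ such that*

$$B(L)/G(L)\le4e^s\ell_\eta(T),$$

*where $B(L)=\sum_hQ_\eta(h\mid L)\ell(h)$ and $G(L)=\sum_hQ_{\eta+\delta}(h\mid L)$. In particular, $\ell_\zeta(L)\le4e^s\ell_\eta(T)$ for all $\zeta\in[\eta,\eta+\delta]$.*

*Proof.* The last assertion follows from the first because scores decrease with the rate.

Take $\theta,S,\mu,v_i$ from Lemma 3, and let $W=\sum_hQ_0(h)\theta^{m_h(S)}$. Set

$$M=2+14D/s,\qquad t_i=(1-v_i)/M.$$

Since $\mu(h^*)>0$, we have $0<t_i\le1/2$. Let $r_i$ be the least integer $r\ge r_0$ with $\delta rq^{r-1}\le\theta t_i$. As $rq^{r-1}=O(q^{r/2})$,

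$$r_i=O\Big(\log(2+\delta M)+\log\frac1{1-v_i}\Big). \tag{2}$$

Form a random lesson $L$ as follows. Independently for each $i\in S$, include $r_i$ copies of $z_i$ with probability $p_i=(1-\theta)/(1-q^{r_i})\le1$, and otherwise include none.

*The slowest learner.* If $a_{hi}=1$, index $i$ multiplies the expected score of $h$ by $1-p_i+p_iq^{r_i}=\theta$. Therefore

$$\mathbb EB(L)=W\,\mathbb E_\mu\ell\le2W\ell_\eta(T). \tag{3}$$

*The fastest learner.* The corresponding factor is

$$\theta-p_i\big(q^{r_i}-(q-\delta)^{r_i}\big)\ge\theta-\delta r_iq^{r_i-1}\ge\theta(1-t_i)\ge\theta e^{-2t_i}.$$

With $X(h)=2\sum_{i\in S}a_{hi}t_i$, it follows that

$$\mathbb E\,Q_{\eta+\delta}(h\mid L)\ge W\mu(h)e^{-X(h)},\qquad \mathbb E_\mu X\le 10D/M\le 3s/4. \tag{4}$$

*The length.* Fix $h$ and reweight the law of $L$ in proportion to $Q_{\eta+\delta}(h\mid L)$. The inclusions remain independent. An index with $a_{hi}=1$ is now included with probability at most $q^{r_i}/(\theta(1-t_i))\le2q^{r_i}/\theta$. It therefore contributes at most $c_0=\sup_r 2rq^r/\theta=O(1)$ to the expected length. The reweighted expected length is thus at most

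$$N(h)=c_0n+\sum_{i\in S}(1-a_{hi})r_i.$$

By (2) and the inequality $x\ln(1/x)\le1$, its mean $\bar N=\mathbb E_\mu N$ is $O(n\log(2+\delta D/s))$.

Let $A=\{h:N(h)\le4\bar N\}$, so that $\mu(A)\ge3/4$. For $h\in A$, the event $|L|\le16\bar N$ has reweighted probability at least $3/4$. Moreover, $\mathbb E_\mu[X\mid A]\le s$. By (4) and Jensen's inequality,

$$\mathbb E\big[G(L)\mathbf 1\{|L|\le16\bar N\}\big]\ge\tfrac34W\sum_{h\in A}\mu(h)e^{-X(h)}\ge\tfrac9{16}We^{-s}.$$

Combining this with (3) and (∗) gives an outcome with $|L|\le16\bar N$ and $B(L)/G(L)\le\frac{32}9e^s\ell_\eta(T)$. ∎

**Lemma 5.** *There is a lesson $L$ of length $O(n\log(2+\delta^2n/s))$ with $\ell_\zeta(L)\le4e^s\ell_\eta(T)$ for all $\zeta\in[\eta,\eta+\delta]$.*

*Proof.* Let $r\ge r_0$ be the least integer with $9\delta^2nr^2q^{r-3}\le s$. Then $r=O(\log(2+\delta^2n/s))$.

If $r\delta>q/2$, then $\delta D/s\le(2r/q)\,\delta^2n/s$, and Lemma 4 already gives the claim. Otherwise,

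$$U:=r\ln\frac q{q-\delta}\le\frac{3r\delta}{2q}\le\frac34.$$

Draw $(h,S)$ as in Lemma 1 with $\theta=q^r$, and let $L$ consist of $r$ copies of $S$. Then $|L|\le rn$, and the conditional law of $h$ given $S$ is $P_\eta(\cdot\mid L)$. Since $\rho\le p/4$, the number $c=\rho/(p-\rho)$ is at most $1/3$. Define

$$Y=m_h(S)+c\,(|S|-pn).$$

The choice of $c$ gives $\mathbb E[Y\mid h]=0$ for every $h$. Writing $\xi_i=\mathbf 1\{i\in S\}$, we thus have

$$Y=\sum_i(a_{hi}+c)\big(\xi_i-\mathbb E[\xi_i\mid h]\big).$$

Given $h$, the summands are independent and centered. Each has absolute value at most $4/3$ and variance at most $\max\{(1+c)^2\rho,\ c^2p\}\le2\rho\le2q^{r-1}$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$\mathbb E[e^{U|Y|}\mid h]\le2\exp(2U^2nq^{r-1})\le2e^{s/2}. \tag{5}$$

Passing from rate $\eta$ to rate $\zeta$ multiplies the score of $h$ by $e^{-u\,m_h(S)}$, for some $u\in[0,U]$ that does not depend on $h$. For fixed $S$, this factor is proportional to $e^{-uY}$. By Jensen's inequality in the denominator,

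$$\ell_\zeta(L)=\frac{\mathbb E[\ell(h)e^{-uY}\mid S]}{\mathbb E[e^{-uY}\mid S]}\le\underbrace{\mathbb E[\ell(h)e^{U|Y|}\mid S]}_{F_1(S)}\cdot\underbrace{\mathbb E[e^{U|Y|}\mid S]}_{F_2(S)}.$$

The right side does not depend on $\zeta$. By Cauchy–Schwarz and (5),

$$\big(\mathbb E\sqrt{F_1F_2}\big)^2\le\mathbb EF_1\cdot\mathbb EF_2\le4e^s\ell_\eta(T).$$

Some outcome $S$ therefore satisfies the claim. ∎

**Completing the proof.** Take $T$ and $\ell$ from Lemma 2, so that $n=2k$. Put $s=\eta\epsilon k+\ln(3/2)$, which is at least $\eta(1+\epsilon k)/3$. Let $L$ be the shorter of the lessons given by Lemmas 4 and 5. Its length is $O(k\log(2+\delta\,\Gamma(k,\epsilon,D)))$. For every $\zeta\in[\eta,\eta+\delta]$,

$$\mathrm{Err}_\zeta(L)\le2\epsilon+\ell_\zeta(L)\le2\epsilon+4e^s\epsilon e^{-\eta\epsilon k}=8\epsilon.$$

Finally, $D\le\ln|\mathcal H|$. By Sauer's lemma, a class of VC dimension $d$ has at most $(2k+1)^d$ patterns on $2k$ examples, so $D\le d\ln(2k+1)$ as well. ∎

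**Proof of Corollary 1.** Use the same $T,\ell,s$, and apply Lemma 4 with $\delta=1-\eta$. The length bound follows from $D\le\min\{2k,\ln|\mathcal H|\}$. A learner of the stated kind with prior $Q_0$ has scores between $Q_1(h\mid L)$ and $Q_\eta(h\mid L)$. Its expected loss is therefore at most $B(L)/G(L)\le6\epsilon$, and its error is at most $8\epsilon$. Multiplying the initial scores by factors in $[1,\kappa]$ increases the error by a factor of at most $\kappa$, as in Theorem 1 of Devidze et al. ∎

## D Proof of Theorem 4

We place the accurate hypotheses between two inaccurate families, one making fewer mistakes on a core of $k$ examples and one making more. A successful lesson must then penalize mistakes on the core by almost exactly the right amount at both rates.

Let $\Lambda=1+\epsilon k$, $b=\Lambda\Gamma$ and $a=b/k$. Since $\Gamma\ge K$, taking $K$ large ensures

$$\Lambda\le b\le D,\qquad a^2k\le\Lambda,\qquad k/\Lambda\ge\Gamma^2\ge16C,\qquad a\le1/4.$$

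For $u\in[0,1]^k$ with mean $\bar u$, and for $j\in\{0,1,2\}$, define $\Psi_j(u)=\prod_i(1-jau_i)$. The inequalities $e^{-x-x^2}\le1-x\le e^{-x}$ on $[0,1/2]$ give

$$e^{-6D}\le e^{-jb\bar u-4\Lambda}\le\Psi_j(u)\le e^{-jb\bar u}. \tag{6}$$

**Mistake patterns.** Call $u$ *relevant* if $u_i=1-(1-\zeta)^{x_i}$ for some $x\in\{0,\dots,k^2\}^k$ and $\zeta\in\{\eta,\eta+\delta/2\}$. Let $N=\lceil k^2e^{12D}\rceil$. For $j=1,2$, draw a list $\mathcal E_j$ of $N$ independent subsets of $\{1,\dots,k\}$, including each index independently with probability $ja$.

For one such subset $E$, the product $\prod_{i\in E}(1-u_i)$ lies in $[0,1]$ and has mean $\Psi_j(u)$. By Hoeffding's inequality and (6), the bounds

$$\tfrac12\Psi_j(u)\le\frac1N\sum_{E\in\mathcal E_j}\prod_{i\in E}(1-u_i)\le2\Psi_j(u) \tag{7}$$

fail with probability at most $2e^{-k^2/2}$. There are at most $4(k^2+1)^k$ pairs $(j,u)$ with $u$ relevant, and $8(k^2+1)^ke^{-k^2/2}<1$ for $k\ge16$. We may therefore fix lists that satisfy (7) for all these pairs.

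**The problem setting.** Let $|\mathcal Z|=n=\lceil2k/\epsilon\rceil$. Choose a core $T=\{z_1,\dots,z_k\}$ and $J=\lceil k/(8C\Lambda)\rceil$ blocks of $\lceil2C\epsilon n\rceil$ examples each, all disjoint. They fit in $\mathcal Z$: we have $J\le k/(4C\Lambda)\le1/(4C\epsilon)$, and one block together with the core has at most $3C\epsilon n$ examples.

We specify hypotheses by the examples on which they err:

- type 0: any one block;
- type 1: any member of $\mathcal E_1$, viewed as a subset of the core;
- type 2: any member of $\mathcal E_2$ together with any one block.

Let $\omega_1=1$ and $\omega_0=\omega_2=\omega=1/(48C)$. The members of type $j$ share the weight $\omega_j/\Psi_j(\eta\mathbf 1)$ equally, and $h^*$ receives weight $e^{-6D}$. To obtain $Q_0$, add the weights of coinciding hypotheses and normalize. Below we use the unnormalized weights. The class has size

$$|\mathcal H|\le(1+J)(1+N)\le4kN\le8e^{15D}\le e^{16D}.$$

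Call $h^*$ and the hypotheses of type 1 *good*; their errors are at most $\epsilon/2$. Call the others *bad*; their errors lie in $[2C\epsilon,3C\epsilon]$.

**Proof of the first part.** After the set $T$ at rate $\eta$, (7) shows that type $j$ has total score in $[\omega_j/2,2\omega_j]$. Hence

$$\mathrm{Err}_\eta(T)\le\frac\epsilon2+3C\epsilon\cdot\frac{4\omega}{1/2}=\epsilon.$$

**Proof of the second part.** Put

$$\sigma=\frac{\eta\ln(\delta\Gamma)}{8\ln(1/q)},$$

so that $\sigma\le\ln(\delta\Gamma)\le\ln\Gamma\le k$. Suppose a lesson of length at most $\sigma k$ has error at most $C\epsilon$ at both rates. Let $x_i\le k^2$ be its multiplicity of $z_i$, and let $n_1,\dots,n_J$ count its examples in the blocks.

Fix either rate $\zeta$, and set $u_i=1-(1-\zeta)^{x_i}$ and $y=b(\bar u-\eta)$. The block examples multiply the total score of each bad type by

$$\tau=\frac1J\sum_{l=1}^J(1-\zeta)^{n_l}\ge(q/2)^{\sigma k/J}\ge(q/2)^{8C\sigma\Lambda},$$

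where we used convexity and $1-\zeta\ge q/2$. By (6) and (7),

$$\text{good score}\le3e^{-y+4\Lambda},\qquad \text{bad score}\ge\tfrac12\omega\tau e^{-4\Lambda}(1+e^{-2y}).$$

The first bound includes $h^*$, whose weight is at most $\Psi_1(u)/\Psi_1(\eta\mathbf 1)$.

An error of at most $C\epsilon$ forces the bad score to be at most the good score. Thus $e^y+e^{-y}\le6e^{8\Lambda}/(\omega\tau)$. Taking logarithms and dividing by $b=\Lambda\Gamma$, we find that at both rates

$$|\bar u-\eta|\le c_1(1+\sigma)/\Gamma, \tag{8}$$

where $c_1$ depends only on $\eta$ and $C$.

For large $K$, (8) implies $\bar u\ge\eta/2$. Hence at least $\eta k/2$ indices have $x_i\ge1$. At most $\eta k/4$ indices have $x_i>4\sigma/\eta$, so at least $\eta k/4$ satisfy $1\le x_i\le4\sigma/\eta$. For each of these, raising the rate from $\eta$ to $\eta+\delta/2$ increases $u_i$ by

$$q^{x_i}-(q-\delta/2)^{x_i}\ge\frac\delta2\,q^{x_i-1}\ge\frac\delta2\,q^{4\sigma/\eta}=\frac{\delta}{2\sqrt{\delta\Gamma}}.$$

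No other $u_i$ decreases. By (8), however, $\bar u$ increases by at most $2c_1(1+\sigma)/\Gamma$. Therefore

$$\frac\eta8\sqrt{\delta\Gamma}\le2c_1\big(1+\ln(\delta\Gamma)\big).$$

This is false whenever $\delta\Gamma\ge K$ and $K$ is sufficiently large. ∎
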